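# Peer-to-Peer Sharing without a Trusted Tracker: A Cube Law for Social Norms under Unobserved Service Errors

Claude

*Autonomous unpublished manuscript*

*Abstract*—Social norms deter free-riding in Peer-to-Peer (P2P) networks when a trusted tracker stores reputations and clients report truthfully. We determine, up to logarithmic factors, how much peers must communicate to do without both assumptions. We consider $N$ peers with observable identities and discount factor $\delta$, randomly matched in a gift-giving game. Uploads fail independently with a fixed probability, and the uploader does not observe the failure. A matched pair may exchange $B$ unverifiable bits before the upload. If $(B+\ln N)\ln^3N$ is much smaller than $N(1-\delta)^3$, the social utility of every Nash equilibrium is close to zero. Conversely, suppose that $N$ is large, $(1-\delta)\ln^2N$ is small, and $B$ is much larger than $\ln^3N+N(1-\delta)^3\ln^7N$. Then an exact Nash equilibrium gives every peer nearly the socially optimal utility. With messages of suitable polylogarithmic length, the largest sustainable network therefore grows as the cube of the horizon $1/(1-\delta)$, up to logarithmic factors. The norm that reaches this size keeps reputations for teams and rewards a good team by relieving it of uploads.

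## I. INTRODUCTION

In a P2P network, an upload costs the sender and benefits the receiver. A self-interested peer contributes only if refusing has later consequences, and these must arrive within its horizon of about $H=1/(1-\delta)$ periods. Two given peers meet about $H/N$ times in that span. Direct reciprocity is thus of little use once $N$ is much larger than $H$, and the consequences must come from third parties.

Zhang and van der Schaar [1] provide them through social norms. Their model has asymmetric interests, random matching and service errors. It also has a trustworthy tracker and truthful clients, and related rating protocols likewise rely on a central record [2][3]. Distributed systems such as EigenTrust [4] compute reputations among the peers, but do not establish that doing so is an equilibrium. The lack of an analysis joining the propagation of reputations to incentives is noted in [1], which also leaves false reporting for future work. We therefore ask how large a network can sustain sharing when self-interested peers run the whole reputation system, and how much they must communicate.

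Earlier work on such questions falls into two categories. The first is community enforcement without records. Kandori [5] and Ellison [6] sustain cooperation by contagious punishment, when errors are absent or small enough for the given population. Deb, Sugaya and Wolitzky [7] prove a folk theorem for fixed $N$ as $\delta\to1$. The closest work is by Sugaya and Wolitzky [8]. They show that rare types who never cooperate preclude cooperation when partners meet infrequently and cannot talk, and that cheap talk restores it when $(1-\delta)\log N\to0$. Their messages are not limited in length, and their impossibility result rests on persistent types.

The second category bounds the influence of one player in a large noisy game [9][10][11]. In particular, [11] shows that cooperation fails when the per-capita capacity of monitoring is much smaller than $1-\delta$. In a P2P network every client observes its own download. That capacity is then of constant order, so the condition does not limit $N$.

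We study servers that do not observe their own errors and that talk with their clients only before uploading. The results are as follows.

- *A limit on all norms.* Up to logarithmic factors, an equilibrium with non-vanishing sharing needs $N/H^3$ bits per transaction (Theorem 1). This holds with interactive talk, shared keys and unlimited memory.
- *A matching norm.* Suppose $N$ is large, and $H$ and $B$ exceed large multiples of $\ln^2N$ and $\ln^3N$. Then, up to logarithmic factors, $N/H^3$ bits sustain nearly full sharing (Theorem 2). Reporting and relaying are part of the equilibrium.
- *The role of a peer's own reputation.* Suppose messages go only from server to client and $N\gg(B+\ln N)H^2$. Then lost downloads provide a vanishing marginal incentive on average (Proposition 1). A peer's duties must respond to its own past conduct, as they do in the reputation-dependent service thresholds of [1, Sec. III.E].

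Section II gives the model, Section III the limits and Section IV the norm. Section V lists what remains open, and Section VI concludes. Proofs are in the appendices.

## II. SYSTEM MODEL

*A. The network*

There are $N$ peers and a common clock. Each period $t=0,1,\dots$ consists of $N$ *transactions*, in which peers $1,\dots,N$ act as the *server* in turn. The *client* of each transaction is drawn independently and uniformly from all $N$ peers. If a server draws itself, nothing happens. There is no tracker, and a peer observes only its own transactions.

*B. The stage game*

Transaction $n$ proceeds as follows.

1. The two peers learn each other's identity.
2. They hold a costless, unverifiable conversation with at most $2^B$ possible transcripts. Talk is *one-way* if it consists of a single $B$-bit message from the server.
3. The server chooses $S$ (serve), at cost $c>0$, or $NS$ (not serve), at no cost.
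4. An error indicator $e_n$ equals 1 with probability $\varepsilon\in(0,1)$, independently of everything else. The client obtains a usable chunk, worth $r$, exactly when the server chose $S$ and $e_n=0$.

Only the client observes whether it obtained a usable chunk. For example, corruption may be discovered on decoding, after the connection has closed. The numbers $r,c,\varepsilon$ are fixed, and $\bar r=(1-\varepsilon)r>c$.

*C. Utilities and social norms*

Let $u_{i,t}$ be peer $i$'s benefit minus its cost in period $t$. Its utility is $U_i=(1-\delta)\,\mathbb E\sum_t\delta^tu_{i,t}$. The *social utility* $U$ is the average of the $U_i$, and is at most $U^*=\bar r-c$. Throughout,

$$H=\frac1{1-\delta},\qquad \ell=\lceil\ln N\rceil .$$

*Definition 1 {Sustainable social norm}.* A social norm specifies each peer's messages and uploads as a possibly randomized function of its private history. It is sustainable if it is a Nash equilibrium.

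In Section III the peers may also hold arbitrarily correlated random seeds, independent of the client draws and errors. This covers shared keys and public randomization.

## III. LIMITS OF SOCIAL NORMS WITHOUT A TRACKER

*A. The communication that sharing requires*

**Theorem 1.** There is a constant $C=C(r,c,\varepsilon)$ such that, for all $N\ge100$, $B\ge0$, $\delta\in(0,1)$ and every format of conversation, every sustainable social norm satisfies

$$U\le C\sqrt{\frac{(B+\ell)\,\ell^3H^3}{N}}. \tag{1}$$

*Proof*: See Appendix A. ∎

The proof uses the *$p$-deviation*. Whenever its strategy prescribes $S$, peer $i$ instead plays $NS$ with probability $p$, and then continues as if it had served. Let $\Phi_i(p)$ be its expected download benefit and $Q_i(p)$ the expected number of uploads that its strategy prescribes, both discounted and normalized like $U_i$. Its utility is $\Phi_i(p)-c(1-p)Q_i(p)$. Sustainability therefore requires

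$$c\,Q_i(0)\le c\,Q_i'(0)-\Phi_i'(0). \tag{2}$$

A skipped upload must lead either to fewer downloads or to more uploads later.

*B. Where the incentives come from*

**Proposition 1.** If $N\ge100$ and talk is one-way, every social norm satisfies

$$\frac1N\sum_i|\Phi_i'(0)|\le\frac{2r}{\varepsilon}\sqrt{\frac{(B+\ell)H^2}{N}} .$$

*Proof*: See Appendix A. ∎

For $N\gg(B+\ell)H^2$, a server knows too little about a random client to punish occasional free-riding. By (2), skipped uploads must then be repaid, on average, by additional prescribed uploads. This can still work because a peer hears from about $H$ partners, and so can learn much more about its own record than a typical server knows.

The same fact is the main difficulty in Theorem 1. A peer's partners are not an independent sample of the network, since each meeting changes what the network does afterwards. Lemma 4 in Appendix A shows that they can be replaced by an independent sample at a small cost.

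## IV. DESIGN OF A NORM THAT REACHES THE LIMIT

*A. Performance of the norm*

**Theorem 2.** For every $\eta>0$ there is $K=K(\eta,r,c,\varepsilon)$ with the following property. If talk is one-way and

$$N\ge K,\qquad H\ge K\ell^2,\qquad B\ge K\Big(\ell^3+\frac{N\ell^7}{H^3}\Big), \tag{3}$$

then a sustainable social norm, using only private randomization, gives every peer $U_i\ge(1-\eta)U^*$.

*Proof*: See Appendix B. ∎

Theorems 1 and 2 together give the exact exponent.

**Corollary 1 (Cube law).** Fix $x>0$ and $y\ge0$. Let $H=N^x$ and $B=\lceil N^y\ell^4\rceil$, with one-way talk. As $N\to\infty$, the supremum of sustainable social utility tends to $0$ if $3x+y<1$, and to $U^*$ if $3x+y>1$.

Ignoring logarithms, the cube arises as follows. A team of $H$ peers can share one reputation, because the noise in its $H^2$ uploads is comparable to one member's $H$ uploads. This leaves $N/H$ reputations. Each is stored by a fraction $1/H$ of the peers, so that anyone meets a holder within a horizon. Two peers then hold a fraction $1/H^2$ of the reputations in common, and they exchange only these $N/H^3$ entries.

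Several ingredients are known: team incentives [12], review in blocks [13], reports that cannot affect the reporter's payoff [14][15], summation by gossip [16], the trade-off between replication and delay [17], and relief from service as a reward [1][3]. The task here is to combine them within the bandwidth (3) and keep the equilibrium exact, even though gossip sometimes fails.

*B. Classes, teams and keepers*

We choose a small constant $\zeta>0$, then a large integer $\kappa$, and finally $K$. Set

$$m=\lceil1/\zeta\rceil,\quad L=\min\{N,\lfloor\zeta H\rfloor\},\quad g=\Big\lfloor\frac{L}{\kappa^2\ell}\Big\rfloor,\quad P=\Big\lfloor\frac{L}{\kappa\ell}\Big\rfloor,\quad k=\kappa\ell,\quad R=2\ell,$$

$$s=\Big\lceil\frac{2Nk}{P}\Big\rceil,\qquad \Delta=\frac L{\sqrt\kappa},\qquad V=\frac{(1-\varepsilon)L}{m},\qquad \theta=\sqrt{\bar r/c}>1 .$$

Split the peers as evenly as possible into $m$ *classes*, indexed modulo $m$. Classes $a$ and $b$ are *partners* if $b\notin\{a-1,a,a+1\}$. A *job* is an ordered pair $(a,b)$ of partners, and stands for the uploads from class $a$ to class $b$.

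For each $a$, fix permutations $v_a$ and $d_a$ of its partners such that $b$, $v_a(b)$ and $d_a(b)$ are always distinct. Two cyclic shifts will do. Good work in job $(a,b)$ will be rewarded in job $(a,v_a(b))$, and bad work will be punished in job $(d_a(b),a)$.

Split each class into as few *teams* of at most $g$ peers as possible. Each team $\tau$ of class $a$ has a set $C_\tau$ of $s$ *keepers* in class $a+1$. One keeper is the team's *leader*. Appendix B chooses these sets so that two peers keep few teams in common.

*C. The social strategy*

Time is divided into blocks. A block is a *work phase* of $L$ periods followed by a *talk phase*.

In a work phase, a peer of class $a$ serves a client of class $b$ exactly when $(a,b)$ is a job and the peer received no *notice* for that job in the preceding talk phase. Nobody serves in a talk phase. In the first block there are no notices and no team is exempt from any job.

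*D. The reputation scheme*

A talk phase is divided into *rounds* of $P$ periods. Its basic operation is *mixing* on a set $C$ of at least $s$ peers, each holding a vector of nonnegative integers.

Mixing lasts $R$ rounds. In each round, every member sends a copy of its vector to the first $k$ clients it draws that belong to $C$. Repeated draws count, and so do draws of itself, which need no message. At the end of the round it replaces its vector by the sum of the copies received.

The final vector of $u'$, multiplied by $|C|/k^R$, is a linear combination of the initial vectors. We write $w(u,u')\ge0$ for the coefficient of the vector of $u$. It depends only on the draws.

For each job $(a,b)$ in turn, the following steps are carried out. Different steps and different jobs never overlap in time.

**Step 1 (Report; one round).** Each client in class $b$ tosses a private *dummy error*, equal to 1 with probability $\varepsilon$, for each of its work-phase transactions in the job. For each team that it met, it forms three counts: transactions, transactions without a usable chunk, and dummy errors. It sends this triple and the team's name to the first keeper of that team that it draws. Triples have a fixed length. If those due in one message do not fit into $B$ bits, they are dropped.

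**Step 2 (Tally; $R$ rounds).** Each keeper adds up the triples received for $\tau$. All sets $C_\tau$ then mix their triples simultaneously. From its result, the leader computes the *deficit*

$$D_\tau=\sum_n w_n(f_n-\varepsilon). \tag{4}$$

The sum runs over the team's work-phase transactions in the job. The weight $w_n$ is $w(u,\text{leader})$ if the report on $n$ reached keeper $u$, and 0 if it reached none. If $\tau$ is not exempt from $(a,b)$ in this block, $f_n$ indicates that no usable chunk arrived. If it is exempt, $f_n$ is the dummy error.

**Step 3 (Verdict).** The leader grants a *bonus* with probability $\beta(D_\tau)$ and raises an *alarm* with probability $\alpha(D_\tau)$, where

$$\beta(D)=\frac\theta V\min\{2\Delta,(\Delta-D)^+\},\qquad \alpha(D)=\min\Big\{1,\frac{(D-\Delta)^+}{\theta V}\Big\}. \tag{5}$$

It does so by comparing these numbers with independent uniform *verdict coins*. For large $\kappa$ we have $\beta\le\zeta$.

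**Step 4 (Alarm; $R$ rounds).** The union of classes $a+1$ and $d_a(b)+1$ mixes the number of alarms that each member has just raised. A peer that ends with a positive number has *heard* an alarm in job $(a,b)$.

Once all jobs have been processed, the leader of a team $\tau$ of class $a$ decides its exemptions for the next block. It declares $\tau$ *exempt* from $(a,b)$ if it granted $\tau$ a bonus in job $(a,v_a^{-1}(b))$ or heard an alarm in job $(b,d_b^{-1}(a))$. One more step is then run for each job in turn.

**Step 5 (Notice; $R+1$ rounds).** Each $C_\tau$ mixes a number that starts at 1 at the leader if $\tau$ is exempt, and at 0 in all other cases. In the last round, each keeper with a positive number sends a notice to every member of $\tau$ that it draws.

All other messages are blank. Unprescribed messages are ignored, and numbers outside their possible range are replaced by 0.

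*E. Why the norm is sustainable*

We call a probability *negligible* if it is $O(N^{-3})$.

**Lemma 1.** Except with negligible probability, all coefficients of all mixings in a block lie in $[1-\zeta,1+\zeta]$. For mixings on sets that exclude a peer $i$, the upper bound $1+\zeta$ also fails with negligible probability given any set of transactions as those in which $i$ is the client.

*Proof*: See Appendix B. ∎

Now fix a peer $i$ in team $\tau$ of class $z$. Let it use any strategy while the others follow the norm. A *skip* is a choice of $NS$ by $i$ where the social strategy prescribes $S$. A job is *relevant* if it has the form $(z,b)$, or the form $(b,b')$ with $b$ a partner of $z$ and $b'\ne z$.

**Lemma 2.** (1) The exemptions and notices that apply in a block to the jobs $(z,b)$ and $(b,z)$ are a fixed function of the previous block's draws, verdict coins and variables $f_n$ in relevant jobs.

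(2) In a relevant job, $f_n$ is the dummy error if the server's team is exempt. Otherwise $f_n=e_n$, except that a skip sets $f_n=1$. Hence, in jobs without skips, these variables are independent Bernoulli$(\varepsilon)$ given the earlier blocks and the current draws.

*Proof*: See Appendix B. ∎

Lemma 2 is why lying does not pay. A false message can change the exemptions of other teams. Because of the dummy errors, it cannot change the distribution of any verdict that affects its sender.

**Lemma 3.** At every positive-probability history of $i$ in a work phase for which it has no notice for $(z,b)$, the probability that $\tau$ is exempt from $(z,b)$ is at most $2\zeta$.

*Proof*: See Appendix B. ∎

A peer without a notice therefore expects its skips to be counted. The slopes in (5) make each skip cost it about $\theta c>c$.

## V. POSSIBLE EXTENSIONS AND FUTURE RESEARCH

*A. Very short messages*

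Theorem 1 covers $B=0$, but Theorem 2 needs messages of length of order $\ell^3$. We have not determined the largest sustainable network for constant $B$. We have also not optimized the constants or logarithms, and the norm is an asymptotic construction.

*B. Acknowledgements*

Theorem 1 uses the assumption that a server does not learn whether its upload worked. It does not cover protocols in which the client replies after checking the chunk.

*C. Stronger robustness*

Theorem 2 gives a Nash equilibrium, so compliance is optimal at every history of positive probability, including those after an alarm. We claim no refinement at other histories. Honest messages are only weakly optimal. Collusion, whitewashing and malicious peers are not treated.

## VI. CONCLUSIONS

With service errors unobserved by the server and talk before each upload, replacing a trusted tracker costs about $N(1-\delta)^3$ bits per transaction. This is necessary up to logarithmic factors. It is also sufficient up to such factors, once the horizon and message length exceed the polylogarithmic minimums in (3). With one-way talk, the largest sustainable networks must deter occasional free-riding through each peer's own future workload.

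## APPENDIX A

Let $\omega$ collect all random seeds, so that strategies are deterministic given $\omega$. Let $\xi_n$ be the client and error of transaction $n$, and let $\Omega_n=(\omega,\xi_1,\dots,\xi_n)$. Entropy $\mathrm{Ent}$, mutual information $I$ and divergence $\mathrm{KL}$ are in nats.

In one period, a peer's turn as server adds at most $\ln N+B\ln2$ to the entropy of its history given $\omega$. Each other transaction adds at most $(1+\ln N+(B+1)\ln2)/N$. Hence its history $h$ over $T$ periods satisfies

$$\mathrm{Ent}(h\mid\omega)\le3T(B+\ell). \tag{6}$$

We use the Donsker–Varadhan inequality: for laws $\pi,\mu$, a bounded function $f$ and $\lambda>0$,

$$\lambda\,\mathbb E_\pi f\le \mathrm{KL}(\pi\|\mu)+\ln\mathbb E_\mu e^{\lambda f}. \tag{7}$$

Bounding bias by information through (7) follows [18], and comparison with independent copies is standard in decoupling [19]. The further device below is to average over two copies at every step. This makes the information costs of the steps add up before a square root is taken.

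### A SAMPLING LEMMA

Consider the first $T$ periods. Define the *exposure* $X_{i,n}$ of peer $i$ to be $\xi_n$ if $i$ is the server of $n$. Otherwise it is $e_n$ if $i$ is the client, and $\emptyset$ if not.

Given the real play and any sequence $x=(x_1,\dots,x_{NT})$ of possible exposures, define the *replay* of $i$ along $x$. We run $i$'s strategy from the start with these exposures. In transaction $n$ it faces a copy of its partner holding that partner's real history before $n$. The replay does not affect the real play. Along $X_i=(X_{i,n})_n$ it reproduces $i$'s real experience.

**Lemma 4.** Let $F_i(x)\in[-1,1]$ be a function of $x$ and of the history of the replay of $i$ along $x$. Let $Y_i$ have the law of $X_i$ and be independent of the real play. If $N\ge100$, then

$$\frac1N\sum_i\big(\mathbb EF_i(X_i)-\mathbb EF_i(Y_i)\big)\le70\,T\sqrt{\frac{B+\ell}N}. \tag{8}$$

*Proof.* *Common samples.* For $j=1,2$, draw the following variables independently of each other and of the real play.

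- For each period, draw a pair with the law of $\xi_n$.
- For each transaction, draw a variable that is $\emptyset$ with probability $1-1/N$ and a Bernoulli$(\varepsilon)$ bit otherwise.

Call the whole collection $Y$. Let $Y^j_{i,n}$ be the period's pair if $i$ is the server of $n$, and the transaction's variable otherwise. For fixed $i$, the $Y^j_{i,n}$ are independent and distributed as $X_{i,n}$.

A peer is *sampled* if it is the client in one of the pairs, or the server of a transaction with a nonempty variable. At most $4T$ peers are sampled in expectation. Let $W$ list their real histories over the $T$ periods. By the chain rule and (6),

$$\sum_nI(\xi_n;W\mid\Omega_{n-1},Y)\le\mathrm{Ent}(W\mid\omega,Y)\le J:=12T^2(B+\ell). \tag{9}$$

*Dividing the information among peers.* Put $I_{i,n}=I(X_{i,n};W\mid\Omega_{n-1},Y)$. We claim that

$$\sum_iI_{i,n}\le3I(\xi_n;W\mid\Omega_{n-1},Y). \tag{10}$$

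Let $\mu$ be the law of $\xi_n$, and let $\pi$ be its law given $(\Omega_{n-1},Y,W)$. With $\chi(u)=u\ln u-u+1\ge0$, we have $\mathrm{KL}(\pi\|\mu)=\sum_\xi\mu(\xi)\chi(\pi(\xi)/\mu(\xi))$. Let $\Sigma_i$ be the part of this sum in which the client is $i$, and let $q$ be the $\pi$-probability of that event.

If $i$ is not the server, the divergence of its exposure is

$$\Sigma_i+(1-1/N)\,\chi\Big(\frac{1-q}{1-1/N}\Big).$$

The second term is at most $\chi(Nq)/N$. Indeed, both functions of $q$ vanish to first order at $1/N$. Their second derivatives are $1/(1-q)$ and $1/q$, which settles $q\le1/2$. For $q>1/2$, the first is at most 1 and the second is at least $(\ln50-1)/2>1$.

By convexity, $\chi(Nq)/N\le\Sigma_i$. The peers other than the server thus contribute at most $2\,\mathrm{KL}(\pi\|\mu)$ in total, and the server contributes $\mathrm{KL}(\pi\|\mu)$. Since $\xi_n$ is independent of $(\Omega_{n-1},Y)$, taking expectations gives (10).

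*Replacing one exposure.* Fix $i$. Let $G_n$ be the average of

$$F_i\big(X_{i,1},\dots,X_{i,n},Y^{j_{n+1}}_{i,n+1},\dots,Y^{j_{NT}}_{i,NT}\big)$$

over all $j_{n+1},\dots,j_{NT}\in\{1,2\}$. Then $G_{NT}=F_i(X_i)$ and $\mathbb EG_0=\mathbb EF_i(Y_i)$. Let $\Gamma(x)$ be the same average with $x$ in place of $X_{i,n}$, so that

$$G_n=\Gamma(X_{i,n}),\qquad G_{n-1}=\tfrac12\big(\Gamma(Y^1_{i,n})+\Gamma(Y^2_{i,n})\big).$$

The function $\Gamma$ is determined by $(\Omega_{n-1},Y,W)$, because the partners' histories needed up to transaction $n$ are determined by $\Omega_{n-1}$ and all later partners are sampled. It is also independent of $(Y^1_{i,n},Y^2_{i,n})$, because it uses only the real play and $i$'s later samples.

Let $\psi(u)=u-\gamma u^2$ with $0<\gamma\le1/2$, and let $\nu$ be the law of $X_{i,n}$. The independence just noted gives

$$\mathbb E\psi(G_{n-1})=\mathbb E\Big[\mathbb E_\nu\psi(\Gamma)+\frac\gamma2\mathrm{Var}_\nu\Gamma\Big].$$

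Now condition on $(\Omega_{n-1},Y,W)$, and apply (7) with $f=\psi(\Gamma)-\mathbb E_\nu\psi(\Gamma)$ and $\lambda=\gamma/8$. The map $\psi$ is 2-Lipschitz on $[-1,1]$, and $e^u\le1+u+u^2$ for $|u|\le1$. So $\ln\mathbb E_\nu e^{\lambda f}\le4\lambda^2\mathrm{Var}_\nu\Gamma$, and

$$\mathbb E\psi(G_n)\le\mathbb E\Big[\mathbb E_\nu\psi(\Gamma)+\frac\gamma2\mathrm{Var}_\nu\Gamma\Big]+\frac8\gamma I_{i,n}=\mathbb E\psi(G_{n-1})+\frac8\gamma I_{i,n}.$$

*Summing.* Sum over $n$, average over $i$, and use $u-\gamma\le\psi(u)\le u$. By (9) and (10), the left side of (8) is at most $\gamma+24J/(\gamma N)$.

If $\sqrt{J/N}\le1/10$, take $\gamma=5\sqrt{J/N}$. Otherwise use the trivial bound 2. In both cases the result is at most $20\sqrt{J/N}$, which gives (8). ∎

### PROOF OF THEOREM 1

Under the $p$-deviation, the histories fed to the strategies have the same law as if $i$ complied and its error probability were $\varepsilon+p(1-\varepsilon)$. The derivative at $p=0$ of the likelihood ratio through period $t$ is

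$$Z_{i,t}=\sum_n\frac{e_n-\varepsilon}{\varepsilon},$$

where the sum runs over $i$'s first $t+1$ turns as server. The derivatives of period-$t$ expectations are $O(t+1)$ uniformly in $p$, so we may differentiate term by term. Thus (2) becomes

$$c\,Q_i(0)\le-(1-\delta)\sum_t\delta^t\,\mathbb E[Z_{i,t}u_{i,t}]. \tag{11}$$

Put $T=t+1$. Let $Z(x)$ and $u(x)$ be the values of $Z_{i,t}$ and $u_{i,t}$ in the replay along $x$. A server does not observe its errors, and the replay does not affect later partners. Hence $u(x)$ does not depend on the error coordinates that make up $Z(x)$, and

$$\mathbb E[Z(Y_i)u(Y_i)]=0 .$$

Let $\Lambda=10r\varepsilon^{-1}\sqrt{T\ell^3}$, and let $F_i$ be $-Zu/\Lambda$ truncated to $[-1,1]$. The following bounds hold along both $X_i$ and $Y_i$.

- By Hoeffding's inequality, $|Z|\le2\sqrt{T\ell}/\varepsilon$ except with probability $2N^{-8}$.
- We have $|u|\le r(1+M)$, where $M$ counts the transactions of period $t$ in which $i$ is another peer's client. This count is independent of $Z$ and has $\mathbb Ee^M\le6$. So $|u|\le5r\ell$ except with probability $6N^{-4}$, and $\mathbb E(Zu)^2=O(T)$.

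By the Cauchy–Schwarz inequality, truncation changes either expectation of $Zu$ by $O(\sqrt T/N^2)$. Lemma 4 now gives

$$-\frac1N\sum_i\mathbb E[Z_{i,t}u_{i,t}]\le C'\sqrt{\frac{T^3\ell^3(B+\ell)}N}$$

with $C'=C'(r,c,\varepsilon)$. Finally, $(1-\delta)\sum_t\delta^t(t+1)^{3/2}\le2H^{3/2}$ and $U=U^*N^{-1}\sum_iQ_i(0)$. Averaging (11) over $i$ proves (1). ∎

### PROOF OF PROPOSITION 1

Consider a transaction of period $t=T-1$, and let $h$ be its server's prior history. With one-way talk, whether the server would serve $i$ is determined by $(\omega,h)$. The derivative of $i$'s expected benefit from this transaction is therefore at most $(r/N)\,\mathbb E\big|\mathbb E[Z_{i,t}\mid\omega,h]\big|$ in absolute value.

Let $I_i$ be the mutual information, given $\omega$, between $h$ and the errors in $i$'s first $T$ turns as server. By (7) and Hoeffding's lemma, $\mathbb E\big|\mathbb E[Z_{i,t}\mid\omega,h]\big|\le\sqrt{TI_i/2}\,/\varepsilon$.

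The errors of different servers are independent, so (6) gives $\sum_iI_i\le3T(B+\ell)$. The average over $i$ of the absolute derivative is thus at most $(r/N)(2T/\varepsilon)\sqrt{(B+\ell)/N}$. Sum over the $N$ transactions of each period and use $(1-\delta)\sum_t\delta^t(t+1)=H$. ∎

## APPENDIX B

Constants in $O(\zeta)$ depend only on $r,c,\varepsilon$. Other implied constants may also depend on $\zeta$ and $\kappa$, but not on $K$. We take $\zeta\le1/6$ with $(1+\zeta)^2\le\theta$. Every union bound below is over at most a fixed power of $N$ events.

### PROOF OF LEMMA 1

Whenever a member draws fewer than $k$ clients in $C$ during a round, complete its list with fictitious uniform members of $C$. This can only increase the coefficients. The completed lists are independent and uniform on $C$. They remain so given which draws equal a fixed peer $i\notin C$.

In the completed process, start with one unit at $u$. Let $x_j$ be the vector of holdings after $j$ rounds, divided by $k^j$. It is a probability vector. Put $y_j=\max\{2^{-j},4/|C|\}$, and suppose that $\max x_j\le y_j$.

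Given $x_j$, each entry of $x_{j+1}$ is a sum of independent terms in $[0,y_j/k]$ with total mean $1/|C|\le y_j/4$. Bernstein's inequality gives

$$\Pr\Big(\big|x_{j+1}(u')-1/|C|\big|>\zeta y_j/4\Big)\le2e^{-\zeta^2k/11}.$$

Outside these events, $\max x_{j+1}\le y_j/2\le y_{j+1}$, so the induction continues. Since $y_{R-1}=4/|C|$, the last round gives $|C|\,x_R(u')\in[1-\zeta,1+\zeta]$. For large $\kappa$, a union bound proves the conditional statement.

Unconditionally, a member draws on average $P|C|/N\ge2k$ clients in $C$ per round. Its list needs completing with probability at most $e^{-k/4}$. A second union bound proves the first statement. ∎

### PROOF OF LEMMA 2

An exemption from $(z,b)$ comes from a bonus in $(z,v_z^{-1}(b))$ or an alarm in $(b,d_b^{-1}(z))$. An exemption from $(b,z)$ comes from a bonus in $(b,v_b^{-1}(z))$ or an alarm in $(z,d_z^{-1}(b))$. The permutations have no fixed points, so all four source jobs are relevant.

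Their reports come from clients outside class $z$. Their tallies, the two alarms in question and the resulting notices are handled by classes $z+1$ and $b+1$, neither of which is $z$. So no message of $i$ enters, and the weights depend only on the draws. This proves (1).

Notices to class $z$ and its partners are sent by compliant peers, so they reach only exempt teams. Every member of a non-exempt team in a relevant job is therefore asked to serve, and all except possibly $i$ do so. Exemptions are fixed before the block starts, while errors and dummy errors are fresh. This proves (2). ∎

### PROOF OF LEMMA 3

The first block is trivial. Otherwise let $b'=d_b^{-1}(z)$, and call the following variables of the previous block *hidden*:

- the coin for $\tau$'s bonus in job $(z,v_z^{-1}(b))$;
- the errors and dummy errors of job $(b,b')$;
- the draws of class $b+1$ during the tally of $(b,b')$, apart from which of them equal $i$.

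Let $\mathcal F$ be generated by all other randomness, including $i$'s seed.

Until the current work phase ends, the compliant peers use the hidden variables only in three places: Steps 1–4 of job $(b,b')$, the exemptions and notices for $(z,b)$ and $(b,v_b(b'))$, and the uploads in these two jobs. Class $z$ is none of $b'$, $b+1$, $z+1$, $b$ and $v_b(b')$. So the only resulting observation that reaches $i$ is a notice for $(z,b)$. On the event $E_0$ that no such notice arrives, $i$'s history is determined by $\mathcal F$.

Let $E$ be the event that $\tau$ is exempt. Since $E^c\subseteq E_0$, we have $\Pr(E\mid\mathcal F,E_0)\le\Pr(E\mid\mathcal F)$. Given $\mathcal F$, the bonus has probability at most $\zeta$.

An alarm requires some deficit in job $(b,b')$ to exceed $\Delta$. By Lemma 1, all weights in this job are at most 2, except with negligible conditional probability. By Lemma 2, the $f_n$ are independent Bernoulli$(\varepsilon)$ given $\mathcal F$ and the weights. A deficit has at most $gL$ terms, so for such weights Hoeffding's inequality gives

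$$\Pr(|D|>\Delta)\le2e^{-\Delta^2/(2gL)}\le2e^{-\kappa\ell/2}. \tag{12}$$

Thus $\Pr(E\mid\mathcal F)\le2\zeta$. Averaging over the values of $\mathcal F$ consistent with $i$'s history proves the lemma. ∎

### PROOF OF THEOREM 2

*1) Feasibility.* We have $s=O(N\ell^2/L)$. For large $K$, (3) gives $g,P\ge1$ and $s\le\lfloor N/m\rfloor$. A talk phase lasts at most $m^2(3R+2)P\le8m^2L/\kappa\le\zeta L$ periods.

Let $A=O(N/g)=O(N\ell/L)$ be the largest number of teams in a class, and let $q=s/\lfloor N/m\rfloor=O(\ell^2/L)$. Choose the keeper sets independently and uniformly. A sum of independent indicators reaches a level $y$ of at least six times its mean with probability at most $2^{-y}$. Hence some choice has both of the following properties, and we fix it.

- Each peer keeps at most $6(Aq+\ell)$ teams.
- Any two peers keep at most $6(Aq^2+\ell)$ teams in common.

Mixed numbers are at most $N^2k^R$ and take $O(\ell^2)$ bits. A mixing message therefore needs $O((Aq^2+\ell)\ell^2)=O(N\ell^7/L^3+\ell^3)$ bits. By (3) it fits, whether $L=\lfloor\zeta H\rfloor$ or $L=N$.

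*2) Smooth blocks.* Fix $i$ as in Section IV.E. Call a block *smooth* if the following hold.

- All mixing coefficients lie in $[1-\zeta,1+\zeta]$.
- Every triple in a relevant job reaches a keeper.
- In the last round of each notice step, every team member is drawn by one of its team's keepers.
- Every deficit in a relevant job, computed as if $i$ made no skip in this block, lies in $[-\Delta,\Delta]$.

We claim that a block fails to be smooth with negligible probability, both unconditionally and given any history of $i$ in its work phase.

Condition also on all earlier blocks. During the work phase, the only new randomness that $i$ observes is its own draws, which transactions had it as client, and errors in those transactions. The unobserved draws remain independent, each uniform on $N$ or $N-1$ peers. Errors and dummy errors in relevant jobs remain fresh, and so does the entire talk phase.

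Lemma 1 then gives the first property, and (12) gives the fourth. Each meeting required by the second or third property fails to occur with probability at most $e^{-sP/N}\le e^{-2k}$.

It remains to exclude dropped reports. If $Aq\le\ell$, at most $12\ell$ triples are due in any message. Otherwise, the teams of a given keeper contain at most $12Aqg=O(Nq)$ peers. Leaving out $i$, these peers draw a given client $O(qL)=O(\ell^2)$ times in expectation. Peer $i$ accounts for at most one more triple. So, except with negligible probability, every message has $O(\ell^2)$ triples of $O(\ell)$ bits, and these fit by (3). This proves the claim.

*3) Reduction to one block.* Let $\sigma$ be any strategy of $i$. Let $\sigma^j$ follow $\sigma$ before block $j$ and the norm from block $j$ on. Then $\sigma^0$ is compliance, and $U_i(\sigma^j)\to U_i(\sigma)$. It suffices to prove $U_i(\sigma^{j+1})\le U_i(\sigma^j)$.

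Run both strategies on the same randomness, and discount payoffs to the start of block $j$. Over two blocks, all discount weights lie in $[1-4\zeta,1]$.

The two runs agree before block $j$. Neither has a skip from block $j+1$ on, so by Lemma 2 their expected payoffs agree from block $j+2$ on. In block $j$, the peer obtains the same downloads in both runs. If it makes $M_b$ skips in job $(z,b)$, it saves at most $c\sum_bM_b$. Its messages and unprescribed uploads change no relevant $f_n$ of this block.

Skips in $(z,b)$ can only raise $D_\tau$ in that job. With the verdict coins fixed, this can only remove $i$'s notice for $(z,v_z(b))$ or add notices for $(d_z(b),z)$. Since $v_z$ and $d_z$ are permutations, $i$'s loss in block $j+1$ is a sum of nonnegative terms $\mathrm{Loss}_b$, one for each $b$. It remains to show that

$$\mathbb E\,\mathrm{Loss}_b\ge c\,\mathbb EM_b. \tag{13}$$

*4) The cost of skipping.* Let $M'$ be zero if $\tau$ is exempt from $(z,b)$. Otherwise let it count the skips in this job with $e_n=0$. These are exactly the skips that change $f_n$.

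A skip occurs only when $i$ has no notice, and $e_n$ is independent of everything before it. Lemma 3 therefore gives

$$\mathbb EM'\ge(1-2\zeta)(1-\varepsilon)\,\mathbb EM_b .$$

Let $G$ be the event that the block is smooth and $M'\le(1+\zeta)V$. Condition on $i$'s history at its first skip in the job. Then $M'$ is at most one plus the number of its later error-free transactions in the job. That number is binomial with mean at most $(1+m/N)V$, and $V/\ell^2$ is large. Chernoff's bound and Part 2 show that $G^c$ has negligible conditional probability.

Since $M'\le L\le N$ and $\Pr(M_b\ge1)\le\mathbb EM_b$, it follows that

$$\mathbb E[M'\mathbf 1_G]\ge(1-3\zeta)(1-\varepsilon)\,\mathbb EM_b. \tag{14}$$

On $G$, the skips move the deficit from some $D^0\in[-\Delta,\Delta]$ to $D^0+h$, where

$$(1-\zeta)M'\le h\le(1+\zeta)^2V\le\theta V .$$

Write $h=h_1+h_2$, where $h_1$ is the length of the part of $[D^0,D^0+h]$ below $\Delta$. By (5), the bonus probability falls by exactly $\theta h_1/V$. The alarm probability rises from 0 to exactly $h_2/(\theta V)$.

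The event $G$ and the numbers $h_1,h_2$ are independent of this block's verdict coins and of the next block's draws and errors. On $G$, no other team triggers an alarm in a relevant job, and the alarms and notices that affect $i$ are delivered. This has two consequences.

- A lost bonus makes $i$ work in job $(z,v_z(b))$. The expected cost is at least $(1-O(\zeta))cL/m$.
- An alarm stops all uploads to $i$ from class $d_z(b)$. Without it, each team of that class would be exempt with probability at most $\zeta$. The expected cost is at least $(1-O(\zeta))\bar rL/m$.

Using $L/(mV)=1/(1-\varepsilon)$, the identity $\bar r/\theta=\theta c$ and (14), we obtain

$$\mathbb E\,\mathrm{Loss}_b\ \ge\ \frac{1-O(\zeta)}{1-\varepsilon}\,\mathbb E\Big[\Big(\theta c\,h_1+\frac{\bar r}\theta h_2\Big)\mathbf 1_G\Big]\ \ge\ (1-O(\zeta))\,\theta c\,\mathbb EM_b .$$

Since $\theta>1$, this proves (13) for small $\zeta$. The norm is therefore an exact Nash equilibrium.

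*5) Efficiency.* Under compliance, Part 2 and $\beta\le\zeta$ show that each team due to serve $i$ is exempt with probability at most $2\zeta$. The partners of $i$'s class make up a fraction $1-O(\zeta)$ of the peers.

In each block, $i$ thus expects a benefit of at least $(1-O(\zeta))\bar rL$ and pays at most $cL$. A block lasts between $L$ and $(1+\zeta)L$ periods, and discount weights within it vary by a factor $1-O(\zeta)$. Hence $U_i\ge U^*-O(\zeta)$, which is at least $(1-\eta)U^*$ for small $\zeta$. ∎

## REFERENCES

[1] Y. Zhang and M. van der Schaar, "Peer-to-peer multimedia sharing based on social norms," arXiv:1102.1503, 2011.

[2] Y. Zhang, J. Park, and M. van der Schaar, "Social norms for online communities," arXiv:1101.0272, 2011.

[3] Y. Xiao and M. van der Schaar, "Socially-optimal design of service exchange platforms with imperfect monitoring," arXiv:1310.2323, 2013.

[4] S. Kamvar, M. Schlosser, and H. Garcia-Molina, "The EigenTrust algorithm for reputation management in P2P networks," *Proc. WWW*, 2003.

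[5] M. Kandori, "Social norms and community enforcement," *Review of Economic Studies*, vol. 59, 1992.

[6] G. Ellison, "Cooperation in the prisoner's dilemma with anonymous random matching," *Review of Economic Studies*, vol. 61, 1994.

[7] J. Deb, T. Sugaya, and A. Wolitzky, "The folk theorem in repeated games with anonymous random matching," *Econometrica*, vol. 88, 2020.

[8] T. Sugaya and A. Wolitzky, "Communication and community enforcement," *Journal of Political Economy*, vol. 129, 2021.

[9] D. Fudenberg, D. Levine, and W. Pesendorfer, "When are nonanonymous players negligible?" *Journal of Economic Theory*, vol. 79, 1998.

[10] M. Pai, A. Roth, and J. Ullman, "An anti-folk theorem for large repeated games with imperfect monitoring," arXiv:1402.2801, 2014.

[11] T. Sugaya and A. Wolitzky, "Repeated games with many players," manuscript, April 2026.

[12] B. Holmström, "Moral hazard in teams," *Bell Journal of Economics*, vol. 13, 1982.

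[13] R. Radner, "Repeated principal-agent games with discounting," *Econometrica*, vol. 53, 1985.

[14] O. Compte, "Communication in repeated games with imperfect private monitoring," *Econometrica*, vol. 66, 1998.

[15] M. Kandori and H. Matsushima, "Private observation, communication and collusion," *Econometrica*, vol. 66, 1998.

[16] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," *Proc. IEEE FOCS*, 2003.

[17] M. Neely and E. Modiano, "Capacity and delay tradeoffs for ad hoc mobile networks," *IEEE Transactions on Information Theory*, vol. 51, 2005.

[18] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," *Proc. AISTATS*, 2016.

[19] V. de la Peña and E. Giné, *Decoupling: From Dependence to Independence*, Springer, 1999.
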